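# ADMM Gradient Tracking Is Already Accelerated: Exact Stability Region and Optimal Rate without Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the alternating direction method of multipliers gradient tracking algorithm (ADMM-GT) is before any momentum is added to it. First, we prove that the time-scale separation used in its analyses is unnecessary. For relaxation $\alpha\le1/3$, on every connected graph, one explicit matrix inequality is necessary and sufficient for global convergence on smooth strongly convex costs. The value $1/3$ cannot be raised. Next, we find the convergence time as a function of the parameters. A suitable tuning needs $O(\sqrt{\kappa k/\sigma_2}\log(1/\varepsilon))$ rounds from any initial state, where $\kappa$ is the condition number of the costs and $k$ and $\sigma_2$ are the pseudoarboricity and algebraic connectivity of the graph. This matches the communication guarantee of optimal gossip methods, and improves it by an unbounded factor on some networks with hubs. Finally, we show that momentum cannot improve this order on paths, cycles or square grids, and that it can cause divergence for every step size.

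## I. Introduction

In consensus optimization, the nodes of a network minimize a sum of private costs by talking only to their neighbors. Every iteration consumes bandwidth, so the main figure of merit is the number of communication rounds. It is usually expressed through the condition number $\kappa$ of the costs and the condition number $\chi$ of the graph Laplacian, or of another gossip matrix.

Three lines of work address this problem. Gradient tracking (GT) [3], [4] has cheap iterations and converges linearly, but its exact worst-case rates are not accelerated [5]. The related method NIDS admits network-independent step sizes [6]. Distributed ADMM tolerates arbitrary initialization and packet losses [7] and enjoys a square-root speed-up on a quadratic consensus problem [8], but it solves a local minimization at every step.

The third line pursues optimal complexity. Scaman et al. [9] proved that order $\sqrt{\kappa\chi}\log(1/\varepsilon)$ rounds are necessary on the worst graphs. Kovalev, Salim and Richtárik [10] attained this bound with gradient oracles, and Song et al. [11] attained it with a single-loop GT method. These algorithms rely on explicit momentum and a constrained initialization.

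Carnevale et al. [2] combined the first two lines in ADMM-GT, where ADMM tracks the averages of the estimates and gradients. They proved linear convergence for small steps by singular perturbations, without an explicit rate. Sebastián et al. [1] identified this time-scale separation as the limit on speed, and added two momentum terms to obtain A2DMM-GT. Their comparison raises a question that appears not to have been asked: *how much is there left for momentum to accelerate?*

**Our main contribution** (Section III) is to show that ADMM-GT is already an optimal accelerated method, because the lag of its tracker acts as Nesterov momentum. We find its exact stability region for $\alpha\le1/3$ and bound its convergence time from both sides. In the resulting complexity, $\chi$ is replaced by a quantity that is never larger and does not grow with the degree of isolated hubs. Section IV illustrates the results and shows that Proposition 1 of [1] needs an additional restriction.

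## II. Preliminaries

### A. Problem Formulation

A connected undirected graph has $N\ge2$ nodes, neighbor sets $\mathcal N_i$, degrees $d_i$, degree matrix $D$ and adjacency matrix $A$. The nodes seek
$$x^*=\arg\min_{x\in\mathbb R^n}\sum_{i=1}^Nf_i(x).$$
The costs are *admissible* if each $f_i$ is $c$-strongly convex with $L_i$-Lipschitz gradient, where $0<c\le L_i$. We set $L=\max_iL_i$ and $\kappa=L/c$. Our convergence proofs are dimension-free and also hold in $\ell^2$.

Let $\sigma_2$ and $\sigma_N$ be the second smallest and the largest eigenvalue of $D-A$. The *pseudoarboricity* $k$ is the least possible maximum out-degree of an orientation of the edges. It equals $1$ on trees and cycles and is at most $3$ on planar graphs. We have
$$\sigma_2\le2d_{\min}\le4k,\qquad k\le d_{\max}\le\sigma_N,\qquad D\preceq3kI+2(D-A).\tag{1}$$
The scalar bounds follow from Rayleigh quotients of node indicators and from counting edges. For the last bound, sum $u_i^2+u_j^2\le3u_i^2+2(u_i-u_j)^2$ over the oriented edges $i\to j$. In particular, $k/\sigma_2\le\chi=\sigma_N/\sigma_2$.

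**Notation.** Matrices act on the node index of stacked vectors, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. We write $\langle u,y\rangle_B=\langle u,By\rangle$ and $\|u\|_B^2=\langle u,u\rangle_B$. For a sequence, $u=u^t$, $u^+=u^{t+1}$, $\Delta u=u^+-u$ and $\bar u=(u+u^+)/2$. Thus
$$u^+=\bar u+\tfrac12\Delta u,\qquad u=\bar u-\tfrac12\Delta u,\qquad 2\langle\bar u,\Delta u\rangle_B=\Delta\|u\|_B^2.\tag{2}$$

### B. Interpolation and Lower Bounds

Every convex function with $L$-Lipschitz gradient satisfies [12, Theorem 2.1.5]
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{3}$$
Conversely, finitely many points, values and gradients that satisfy (3) pairwise are interpolated by such a function [13, Theorem 4].

Our benchmark is the following version of the known lower bound. We include its short proof.

**Theorem 1** (after [9], [12]). *Suppose that two sets of $N/m$ nodes each lie at distance $\ell\ge1$, and let $L_i=L>c$. Consider any method that starts at zero and keeps the variables of each node in the span of the gradients it has evaluated and the vectors it has received. There are admissible costs on $\ell^2$, with $x^*\ne0$, such that after $t$ rounds*
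$$\|x_i^t-x^*\|\ge\exp\Big(-(1+t/\ell)\sqrt{2m/(\kappa-1)}\Big)\|x^*\|.$$

*Proof.* Give every node the cost $\frac c2\|x\|^2$. With the convention $x_{(0)}=1$, add the terms $\frac{L-c}4(x_{(j)}-x_{(j+1)})^2$ for even $j\ge0$ in the first set and for odd $j$ in the second. The minimizer is $x^*_{(j)}=e^{-jy}$, where $2\cosh y=2+2m/(\kappa-1)$, so $y^2\le2m/(\kappa-1)$. Each coordinate after the first can become nonzero only after a further trip between the sets. Hence at most the first $1+t/\ell$ coordinates are nonzero. ∎

On paths, cycles and square grids, one can take $m=O(1)$ and $\ell$ of order $\sqrt{k/\sigma_2}$. For $\kappa\ge2$ and small $\varepsilon$, these graphs therefore require $\Omega(\sqrt{\kappa k/\sigma_2}\log(1/\varepsilon))$ rounds.

### C. ADMM Gradient Tracking

In [1], [2], one linear tracker is run twice, producing estimates $y_i$ of the average iterate and $s_i$ of the average gradient. Only $v_i=y_i-\delta s_i$ affects the iterates, so we track this combination directly.

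**Algorithm 1** (node $i$; arbitrary initial state; $\gamma,\delta,\rho>0$ and $\alpha\in(0,1)$).
$$\begin{aligned}
v_i^t&=(1-\lambda)v_i^{t-1}+\frac{\lambda}{1+\rho d_i}\Big(x_i^t-\delta\nabla f_i(x_i^t)+\sum_{j\in\mathcal N_i}z_{ij}^t\Big),\\
z_{ij}^{t+1}&=\mu\big[z_{ij}^t+\alpha(2\rho v_j^t-z_{ij}^t-z_{ji}^t)\big]+(1-\mu)z_{ij}^{t-1},\\
x_i^{t+1}&=x_i^t+\gamma(v_i^t-x_i^t).
\end{aligned}$$

ADMM-GT is the case $\lambda=\mu=1$. A2DMM-GT, in the network form given in [1], is the case $\lambda,\mu\in(1,2)$, and our $\alpha$ is the product $\epsilon\alpha$ of that paper. The gain $\delta$ comes from [2]. It equals $1$ in [1], and changing it amounts to rescaling the costs.

## III. Acceleration without Momentum

We use the matrices
$$Q=\tfrac\rho2(D+A),\quad W=\tfrac\rho2(D-A),\quad R=I+Q+W,\quad\Lambda=\delta\,\mathrm{diag}(L_i),$$
$$K=\frac2\gamma I+\frac{2-\gamma}\gamma\Big(\frac Q{1-\alpha}+(1-\alpha)W\Big).$$
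By (1),
$$Q\preceq\rho D\preceq3\rho kI+4W.\tag{4}$$

We first remove the edge variables from ADMM-GT. The vectors
$$S_i=\tfrac12\sum_{j\in\mathcal N_i}(z_{ij}+z_{ji}),\qquad S_i'=\tfrac12\sum_{j\in\mathcal N_i}(z_{ij}-z_{ji})$$
lie in the ranges of the unsigned and signed incidence matrices, which are the ranges of $Q$ and $W$. They obey $\Delta S=2\alpha(Qv-S)$ and $\Delta S'=-2\alpha Wv$. We may therefore write $S=Q\xi$ and $S'=-W\eta$, with $\eta=\Pi\eta$.

Since the gradients at $x^*$ sum to zero, some $\eta^*=\Pi\eta^*$ satisfies $(W\eta^*)_i=-\delta\nabla f_i(x^*)$. Subtract $\eta^*$ from $\eta$, and subtract $\mathbf 1x^*$ from $x$, $v$ and $\xi$. In these error coordinates, let
$$F(x)=\delta\sum_i\big[f_i(x^*+x_i)-f_i(x^*)-\langle\nabla f_i(x^*),x_i\rangle\big],\qquad g=\nabla F(x).$$
With $b=\gamma/2$, $q=v-x$, $p=v-\xi$ and $h=v+\eta$, ADMM-GT becomes
$$\Delta x=2bq,\quad\Delta\xi=2\alpha p,\quad\Delta\eta=2\alpha\Pi v,\quad-g=q+Qp+Wh.\tag{5}$$
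The last equation determines $v$ because $R\succ0$.

The source of the acceleration is visible on a $d$-regular graph with identical costs $f$ and identical initial states. There $-g=q+\rho dp$ and $(\Delta+2\alpha)p=\Delta v$. Eliminating $p$ gives
$$x^{t+1}=x^t+\beta(x^t-x^{t-1})-\tau\big[\nabla f(x^t)-(1-2\alpha)\nabla f(x^{t-1})\big],\tag{6}$$
$$\beta=1-\frac{2\alpha+\gamma\rho d}{1+\rho d},\qquad\tau=\frac{\gamma\delta}{1+\rho d}.$$
This is the heavy-ball method for $\alpha=1/2$, and Nesterov's method for $\alpha=1/(2+2\beta)$. A large penalty $\rho$ slows the tracker and, together with a small $\gamma$, brings $\beta$ close to $1$.

The analysis for general graphs and costs proceeds as follows. Lemma 1 describes the exponential trajectories, which provide all our counterexamples. Lemmas 2 and 3 give a dissipation estimate for small and large $\gamma$, and Proposition 1 turns it into a rate. Theorem 2 and Proposition 2 then treat stability, and Theorem 3 treats speed.

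**Lemma 1.** *Let $\lambda,\mu>0$ and $\zeta\in\mathbb C\setminus\{0\}$. Suppose $\omega=(\zeta-1)(\zeta-\mu+1)/(\mu\zeta)\notin\{0,-2\alpha\}$. Put $\phi=\omega/(\omega+2\alpha)$ and*
$$G(\zeta)=\frac{1-\zeta}\gamma I-\Big(1-\frac{1-\zeta}\gamma\Big)\Big[\phi Q+\phi^{-1}W-\frac{(\lambda-1)(\zeta-1)}{\lambda\zeta}R\Big].$$
*If $\delta\nabla f_i(\zeta^t\hat x_i)=\zeta^t(G(\zeta)\hat x)_i$ for all $i$ and $t\ge0$, then $x^t=\zeta^t\hat x$ is a trajectory of Algorithm 1. For nonreal $\zeta$ we identify $\mathbb R^2$ with $\mathbb C$.*

*Proof.* Take $v^t=\zeta^t\hat v$ and $z^t=\zeta^t\hat z$, where
$$\hat v=\Big(1-\frac{1-\zeta}\gamma\Big)\hat x,\qquad\hat z_{ij}=\alpha\rho\Big(\frac{\hat v_i+\hat v_j}{\omega+2\alpha}+\frac{\hat v_j-\hat v_i}\omega\Big).$$
The last two updates hold. Since $\sum_j\hat z_{ij}=\big([(1-\phi)Q+(1-\phi^{-1})W]\hat v\big)_i$, the first update is the stated hypothesis. ∎

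In the next three statements we consider ADMM-GT and assume
$$\alpha\le\tfrac13,\qquad\Lambda\preceq(1-\theta)^2K\quad\text{for some }\theta\in(0,1).\tag{7}$$
Let $\hat c=\min(1,\delta c)$. Define the energy and the time constant
$$E=\frac{F+\|x\|^2}\gamma+\frac{\|\xi\|_R^2+\|\eta\|_W^2}\alpha+\|v\|_R^2,$$
$$T=T_1+T_2+T_3=\frac1{\gamma\hat c}+\frac{\rho k}{\alpha\hat c}+\frac{\delta L}{\alpha\rho\sigma_2}.$$
Strong convexity gives $2F\ge\hat c\|x\|^2$. Applying (3) at each node gives
$$F\ge\tfrac12\|g\|_{\Lambda^{-1}}^2,\quad\langle g,x\rangle\ge F+\tfrac12\|g\|_{\Lambda^{-1}}^2,\quad\langle g^+,\Delta x\rangle\ge\Delta F+\tfrac12\|\Delta g\|_{\Lambda^{-1}}^2.\tag{8}$$
Below, $\sum$ runs over all times from an arbitrary $t$ onward. The symbol $\lesssim$ hides an absolute constant when $\gamma\le2\alpha$. When $\gamma>2\alpha$, the constant may also depend on the parameters, the graph, $c$ and the $L_i$.

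**Lemma 2.** *If (7) holds and $\gamma\le2\alpha$, then*
$$\sum\big(F+\hat c\|v\|^2+\|v\|_W^2\big)\lesssim E^t/\theta.\tag{9}$$

*Proof.* We pair the next gradient $g^+$ with the current output $v$. This is an off-by-one multiplier in the sense of Lessard, Recht and Packard [14].

*Step 1: the linear part.* In this step $g$ is an arbitrary input sequence in (5). We have $b\le\alpha$ and
$$v=\bar x+(1-b)q=\bar\xi+(1-\alpha)p.\tag{10}$$
Define
$$M=\frac I{1-b}+\frac Q{1-\alpha}+(1-\alpha)W=\frac{\gamma K}{2-\gamma},\qquad w=(1-\alpha)\Delta p=\Delta v-2\alpha\bar p,$$
$$J=-\langle g^+,v\rangle-\tfrac12\langle\Delta g,w\rangle-\tfrac14\|w\|_M^2.$$
By (5), $J=J_I+J_Q+J_W$, where
$$J_B=\langle y^+,v\rangle_B+\frac1{4m}\|\Delta y\|_B^2-\frac m4\Big\|\frac{\Delta y}m-w\Big\|_B^2$$
and $(B,y,m)$ is $(I,q,\frac1{1-b})$, $(Q,p,\frac1{1-\alpha})$ or $(W,h,1-\alpha)$. The three terms are treated separately, so $Q$ and $W$ need not commute.

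In $J_Q$ the last square vanishes. Substituting $v=\bar\xi^+-\alpha p^++(1-2\alpha)p$ and using (2) gives
$$J_Q=\Delta\Big[\frac{\|\xi^+\|_Q^2}{4\alpha}-\frac\alpha2\|p\|_Q^2\Big]+(1-3\alpha)\|\bar p\|_Q^2.$$

Let $o=\bar\xi-\bar x=(1-b)q-(1-\alpha)p$. The same computation gives
$$J_I=\Delta\Big[\frac{\|x^+\|^2}{4b}-\frac b2\|q\|^2\Big]+(1-3b)\|\bar q\|^2-\frac{\|\Delta o\|^2}{4(1-b)}.$$
Since $\Delta o=2\alpha\bar p-2b\bar q$, we have $(1-\alpha)\Delta o+2\alpha\bar o=2(\alpha-b)\bar q$. Squaring yields
$$\frac{\|\Delta o\|^2}{4(1-b)}\le\frac{(\alpha-b)^2\|\bar q\|^2}{(1-\alpha)^2(1-b)}-\frac{\alpha\,\Delta\|o\|^2}{2(1-\alpha)(1-b)}.$$
The coefficient of $\|\bar q\|^2$ here is at most $(1-3b)/4$, because $0\le3(\alpha-b)\le1-3b\le1-b$ and $1-\alpha\ge2/3$.

For $J_W$, use $h^+=v^++\bar\eta+\alpha v$ and $\Delta h=(1-\alpha)\Delta v+2\alpha\bar v$, both valid modulo $\ker W$. Then (2) gives
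$$J_W=\frac{\Delta\|\eta\|_W^2}{4\alpha}+\frac{\|\bar v\|_W^2-\alpha^2\|\bar v+(1-\alpha)\bar p\|_W^2}{1-\alpha}.$$
Averaging (10) over two consecutive times and squaring gives, for every $B\succeq0$,
$$(1-\alpha)^2\|\bar p\|_B^2\le\|\bar v\|_B^2-\frac{1-\alpha}{2\alpha}\Delta\|\bar\xi\|_B^2.\tag{11}$$
Hence $\|\bar v+(1-\alpha)\bar p\|_W^2\le4\|\bar v\|_W^2-\frac{1-\alpha}\alpha\Delta\|\bar\xi\|_W^2$. Also, $(1-4\alpha^2)/(1-\alpha)\ge5/6$. Adding the three terms, we obtain
$$J\ge\Delta U+\tfrac34(1-3b)\|\bar q\|^2+\tfrac56\|\bar v\|_W^2,\tag{12}$$
where
$$U=\frac{\|x^+\|^2}{4b}+\frac{\|\xi^+\|_Q^2+\|\eta\|_W^2}{4\alpha}+\frac{\alpha\|o\|^2}{2(1-\alpha)(1-b)}+\alpha\|\bar\xi\|_W^2-\frac b2\|q\|^2-\frac\alpha2\|p\|_Q^2.$$
Note that $U^t$ depends only on $x^t,\xi^t,\eta^t$ and $v^t$.

*Step 2: the costs.* Since $\gamma v=\gamma x^++(1-\gamma)\Delta x$, (8) gives
$$\begin{aligned}
\langle g^+,v\rangle&\ge\frac{\Delta F}\gamma+F+\frac12\|g^+\|_{\Lambda^{-1}}^2+\frac{1-\gamma}{2\gamma}\|\Delta g\|_{\Lambda^{-1}}^2\\
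&\ge\frac{\Delta F}\gamma+\theta F+(1-\theta)\frac{2-\gamma}{4\gamma}\|\Delta g\|_{\Lambda^{-1}}^2\\
&\ge\frac{\Delta F}\gamma+\theta F+\frac{\|\Delta g\|_{M^{-1}}^2}{4(1-\theta)}.
\end{aligned}$$
The second line uses $\|g\|^2+\|g^+\|^2\ge\frac12\|\Delta g\|^2$, and the third uses (7). Young's inequality now gives $J\le-\Delta F/\gamma-\theta F-\frac\theta4\|w\|_M^2$. Therefore $V=U+F/\gamma$ satisfies
$$-\Delta V\ge\theta F+\tfrac\theta4\|w\|_M^2+\tfrac34(1-3b)\|\bar q\|^2+\tfrac56\|\bar v\|_W^2.\tag{13}$$

*Step 3: $V\ge0$.* Fix $t$ and continue (5) with the input $g$ replaced by zero after time $t$. We always have $J\le-\langle g^+,v\rangle+\frac14\|\Delta g\|_{M^{-1}}^2$. So (12) shows that every later value of $U$ on this modified trajectory is at most $U^t+\frac14\|g^t\|_{M^{-1}}^2$. By (7) and (8), this is at most $V^t$.

Pairing the unforced equation with $v$ gives
$$-\Delta\Big[\frac{\|x\|^2}{4b}+\frac{\|\xi\|_Q^2+\|\eta\|_W^2}{4\alpha}\Big]=(1-b)\|q\|^2+(1-\alpha)\big(\|p\|_Q^2+\|v\|_W^2\big).$$
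The right side is therefore summable, so the two negative terms of $U$ tend to zero. Thus $V^t\ge0$.

*Step 4: summation.* By convexity,
$$\|x^+\|^2\le(1-\gamma)\|x\|^2+\gamma\|v\|^2,\qquad\|\xi^+\|_R^2\le(1-2\alpha)\|\xi\|_R^2+2\alpha\|v\|_R^2.\tag{14}$$
Hence $V\lesssim E$, and the right side of (13) has sum $\lesssim E^t$. It follows that $\sum\hat c\|\bar v\|^2\lesssim E^t/\theta$: use $\bar v=\bar x+\bar q$ if $\gamma\le1/2$, and $v=x+\Delta x/\gamma$ otherwise.

Finally, $v=\bar v-w/2-\alpha\bar p$ and (11) give
$$\sum\|v\|_B^2\lesssim\sum\big(\|\bar v\|_B^2+\|w\|_B^2\big)+\alpha\|\bar\xi^t\|_B^2.$$
Taking $B=\hat cI+W\preceq R\preceq\frac32M$ proves (9). ∎

**Lemma 3.** *If (7) holds and $\gamma>2\alpha$, then (9) holds.*

*Proof.* Now $b>\alpha$. Set $u=x-\xi$ and
$$\nu=1-3\alpha+\frac\alpha b>0,\qquad y=\eta+\Big(2\alpha-\frac\alpha b\Big)x,\qquad o=\Big(1-\frac\alpha b\Big)x-(1-\alpha)u.$$
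Substitution in (5) gives $\Delta o=2\alpha\bar u$, $W\Delta y=2\alpha Wx^+$, and
$$-g=\tfrac12K\Delta x+\frac{Q\bar u}{1-\alpha}+W(\bar y+\nu\bar x).$$
We pair each term with $x^+$ and use (2):
$$\begin{aligned}
\tfrac12\langle\Delta x,x^+\rangle_K&=\tfrac14\Delta\|x\|_K^2+\tfrac14\|\Delta x\|_K^2,\\
(1-\alpha/b)\langle\bar u,x^+\rangle_Q&=\Delta\Big[\frac{\|o\|_Q^2}{4\alpha}+\frac{1-\alpha}4\|u\|_Q^2\Big]+\|\bar u\|_Q^2,\\
\langle\bar y+\nu\bar x,x^+\rangle_W&=\Delta\Big[\frac{\|y\|_W^2}{4\alpha}+\frac\nu4\|x\|_W^2\Big]+\nu\|\bar x\|_W^2.
\end{aligned}$$
Thus $-\langle g,x^+\rangle\ge\Delta V+\frac14\|\Delta x\|_K^2$ for a quadratic form $V$ with $0\le V\lesssim E$. On the other hand, (7) and (8) give
$$\langle g,x^+\rangle\ge\theta F+\|g\|_{K^{-1}}^2+\langle g,\Delta x\rangle\ge\theta F-\tfrac14\|\Delta x\|_K^2.$$
So $\Delta V\le-\theta F$ and $\sum F\lesssim E^t/\theta$. The other terms of (9) are bounded through $v=x+\Delta x/\gamma$. ∎

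**Proposition 1.** *Under (7), there is $T'\lesssim T/\theta$ such that $E^t\le T'e^{-t/T'}E^0$ for all admissible costs and initial states.*

*Proof.* We follow Datko's idea of deducing exponential decay from summability [15], and show that $\sum E\lesssim Z:=TE^t/\theta$. Note that $1\le1/\hat c\lesssim\alpha T$. From (9), (4) and (14),
$$\sum\frac{F+\|x\|^2+\|v\|^2}\gamma\lesssim Z,\qquad\sum\big(\|v\|_R^2+\|\Pi v\|_R^2+\|\xi\|_R^2\big)\lesssim\alpha Z.\tag{15}$$
It remains to prove $\sum\|\eta\|_W^2\lesssim\alpha Z$.

Let $m=x/\gamma+Q\xi/(2\alpha)$. Then (5) reads $W\eta=-g-Wv-\Delta m$. In particular, $m$ and $\eta$ tend to zero. Pair this equation with $\eta$, and use $\|\eta\|^2\le2\|\eta\|_W^2/(\rho\sigma_2)$ and $\|g\|^2\le2\delta LF$:
$$\tfrac12\|\eta\|_W^2\le\frac{4\delta L}{\rho\sigma_2}F+\|v\|_W^2+2\alpha\langle m^+,\Pi v\rangle-\Delta\langle m,\eta\rangle.$$
The first two terms have sum $\lesssim\alpha Z$ by (9). The third is at most $\frac{2\alpha}\gamma\|x^+\|\|v\|+\|\xi^+\|_Q\|\Pi v\|_Q$, whose sum is $\lesssim\alpha Z$ by (15).

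The last term telescopes to $\langle m^t,\eta^t\rangle$. By (4) and the definition of $E$,
$$|\langle m,\eta\rangle|\le\frac{\|x\|\|\eta\|}\gamma+\frac{\|\xi\|_Q\|\eta\|_Q}{2\alpha}\lesssim\Big(\sqrt{\frac\alpha{\gamma\rho\sigma_2}}+\sqrt{\frac k{\sigma_2}}+1\Big)E.$$
Since $\delta L\ge\hat c$, the two roots are at most $\alpha\sqrt{T_1T_3}$ and $\alpha\sqrt{T_2T_3}$. This term is therefore also $\lesssim\alpha Z$.

We have shown that the tail $\Sigma^t=\sum E$ satisfies $\Sigma^t\le T'E^t=T'(\Sigma^t-\Sigma^{t+1})$, with $1\le T'\lesssim T/\theta$. Hence $E^t\le\Sigma^t\le(1-1/T')^tT'E^0$. ∎

We can now describe the stability region. Call a tuning *convergent* if every estimate tends to $x^*$ for all admissible costs and all initial states.

**Theorem 2.** *Let $\gamma,\delta,\rho>0$.*

*(a) For $\alpha\le1/3$, ADMM-GT is convergent if and only if*
$$\Lambda\prec K.\tag{16}$$
*The convergence is then linear.*

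*(b) For $\alpha\in(0,1)$, $\lambda>0$ and $\mu\in[1,2)$, Algorithm 1 is convergent only if*
$$\Lambda\prec K-\frac{2-\gamma}\gamma\cdot\frac{2(\lambda-1)}\lambda R.\tag{17}$$

*Proof.* Condition (16) implies (7) for some $\theta$, so Proposition 1 gives sufficiency in (a). Necessity is a special case of (b).

For (b), take $f_i(x)=\frac{L_i}2\|x\|^2$. For real $\zeta\le-1$ we have $\omega\le-2$, with equality at $\zeta=-1$. So $G$ is symmetric and continuous on this half-line, and $G(-1)$ is the right side of (17). Moreover, $G(\zeta)/|\zeta|\to R/(\gamma\lambda)\succ0$ as $\zeta\to-\infty$. If (17) fails, the smallest eigenvalue of $G(\zeta)-\Lambda$ therefore vanishes at some $\zeta\le-1$. Lemma 1 then gives a trajectory that does not converge. ∎

For $\gamma\le2$ and $\alpha\le1/3$, Theorem 2 has two consequences. First, every convergent tuning of A2DMM-GT remains convergent when both momentum terms are removed. Second, ADMM-GT converges whenever each node passes the local test
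$$\gamma\delta L_i<2+(2-\gamma)(1-\alpha)\rho d_i.$$
This test involves neither $N$, nor $\sigma_2$, nor $c$. The restriction on $\alpha$ is essential, as we show by adapting the roots-of-unity cycles that Goujaud, Taylor and Dieuleveut [16] built for the heavy-ball method.

**Proposition 2.** *Fix a regular graph, $\alpha\in(1/3,1)$ and $L,\varepsilon>0$. There exist $\gamma,\delta,\rho,c>0$ with $\delta LI\preceq\varepsilon K$, and admissible costs on $\mathbb R^2$ with $L_i=L$, for which ADMM-GT has a nonconstant periodic trajectory.*

*Proof.* In (6), fix $\tau=\varepsilon(1-\alpha)/L$. Take $\gamma\le1$, $\rho=1/\gamma$ and $\delta=\tau(1+\rho d)/\gamma$. Then $\gamma K\succeq(1-\alpha)(1+\rho d)I$, so $\delta LI\preceq\varepsilon K$.

Let $\nu=1-2\alpha\in(-1,1/3)$ and $\zeta=e^{2\pi\mathrm i/P}$, with $P\ge3$ an integer. Then $G(\zeta)\mathbf 1=\delta H\mathbf 1$, where
$$H=-\frac{(\zeta-1)(\zeta-\beta)}{\tau(\zeta-\nu)}.$$
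Assign the value $0$ and the gradient $H\zeta^j$ to each point $\zeta^j$. The conditions (3) become $\mathrm{Re}[(\zeta^j-1)/H]+|\zeta^j-1|^2/(2L)\le0$ for $0<j<P$. Since $\zeta^j-1=\frac12|\zeta^j-1|^2(-1+\mathrm i\cot(\pi j/P))$, they hold if
$$\mathrm{Re}(1/H)-|\mathrm{Im}(1/H)|\cot(\pi/P)>1/L.\tag{18}$$
As $\gamma\to0$ we have $\beta\to1$, and the left side tends to
$$\frac\tau{|\zeta-1|^2}\Big[1-\nu\cos\frac{2\pi}P-|\nu|\Big(1+\cos\frac{2\pi}P\Big)\Big].$$
This tends to infinity with $P$, because $1-\nu-2|\nu|>0$. So (18) holds for a large $P$ and then a small $\gamma$.

By continuity, (18) also holds for $(H-c,L-c)$ with a small $c>0$. Interpolate those data and add $\frac c2\|x\|^2$. The result is an admissible $f$ with $\nabla f(\zeta^j)=H\zeta^j$. Taking all $f_i=f$, Lemma 1 gives the trajectory $\zeta^t\mathbf 1$. ∎

It remains to see how fast ADMM-GT can be inside its stability region.

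**Theorem 3.** *Consider ADMM-GT with $\alpha\le1/3$ and $\gamma<2\alpha$. There is an absolute constant $C$ such that the following hold.*

*(a) If $\Lambda\preceq K/4$, then, for all admissible costs and initial states,*
$$\sum_i\|x_i^t-x^*\|^2\le C\gamma TE^0e^{-t/(CT)}.$$

*(b) If $\delta c\le1$ and all $L_i=L$, then some admissible quadratic costs have a nonzero error trajectory $(1-r_0)^t\hat x$ with*
$$0<r_0\le\min\Big\{\gamma\delta c,\ \frac{488\,k}{d_{\min}T}\Big\}.$$

*(c) The tuning*
$$\alpha=\frac14,\qquad\delta=\frac1c,\qquad\rho=\sqrt{\frac\kappa{k\sigma_2}},\qquad\gamma=\frac18\sqrt{\frac{\sigma_2}{k\kappa}}\tag{19}$$
*reaches squared error $\varepsilon$ in $O\big(\sqrt{\kappa k/\sigma_2}\,\log(2+E^0/\varepsilon)\big)$ rounds.*

*Proof.* Part (a) is Proposition 1 with $\theta=1/2$.

For (b), let $r\in(0,\gamma]$ and $\psi=r/(2\alpha-r)$. Then
$$G(1-r)=\frac r\gamma I+\Big(1-\frac r\gamma\Big)(\psi Q+\psi^{-1}W).$$
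Its two smallest eigenvalues $e_1(r)\le e_2(r)$ are continuous. As $r\to0$, we have $e_1\to0$ and $e_2\to\infty$. Also $e_1(\gamma\delta c)\ge\delta c$. So there is a least $r_0\in(0,\gamma\delta c]$ at which $e_1=\delta c$ or $e_2=\delta L$. Lemma 1 provides the trajectory, with every $f_i$ equal to $\frac c2\|x\|^2$ or every $f_i$ equal to $\frac L2\|x\|^2$.

For $r\le r_0/2$ we have $1-r/\gamma\ge1/2$ and $r/(2\alpha)\le\psi\le r/\alpha\le1$. Using $Q+W=\rho D$ and (4),
$$\delta c>e_1(r)\ge\frac r\gamma+\frac{r\rho d_{\min}}{4\alpha},\qquad\delta L<e_2(r)\le\frac r\gamma+\frac{3r\rho k}\alpha+\frac{5\alpha\rho\sigma_2}r.$$
The first inequality at $r=r_0/2$ gives $T_1+T_2\le8k/(d_{\min}r_0)$. The second gives $1<3r(T_1+T_2)+5/(rT_3)$. Either $T_3\le20/r_0$, or we may take $r=10/T_3$ and obtain $T_3<60(T_1+T_2)$. In both cases $T\le488k/(d_{\min}r_0)$.

For (c), (1) gives $\gamma\le1/4$ and
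$$K\succeq\frac{2-\gamma}\gamma\cdot\frac34\rho d_{\min}I\succeq\frac{21}2\,\frac{\kappa d_{\min}}{\sigma_2}I\succeq4\kappa I\succeq4\Lambda.$$
Part (a) therefore applies, with $T=16\sqrt{\kappa k/\sigma_2}$ and $\gamma T=2$. ∎

On regular graphs, trees and planar graphs, $k/d_{\min}\le3$. On these graphs, whenever both (a) and (b) apply, $T$ is the worst-case time constant up to an absolute factor. By Theorem 1, no choice of $\lambda$ and $\mu$ improves the order in (c) on paths, cycles or square grids.

Part (b) also explains why singular perturbations do not reveal this rate. Their reduced system performs gradient descent with step $\gamma\delta$, which requires $\gamma\delta L<2$ and hence forces $r_0<2/\kappa$. Under (19), $\gamma\delta L=\frac18\sqrt{\kappa\sigma_2/k}$. For ill-conditioned costs, the algorithm is thus optimal at a tuning where its reduced system is unstable.

The proofs are unchanged for edge-dependent penalties $\rho A_{ij}$ with symmetric positive weights, if degrees and out-degrees are weighted. The comparison $k/\sigma_2\le\chi$ therefore holds for every weighted Laplacian.

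## IV. Illustrative Examples

We give two examples, both computed analytically.

The first compares (19) with the optimal gossip methods [9]–[11]. Attach $P\ge2$ paths of $\ell$ nodes each to a hub, labeled $0$. This graph is a tree, so $k=1$. For $u\perp\mathbf 1$, the Cauchy–Schwarz inequality along each path gives
$$\|u\|^2\le\|u-u_0\mathbf 1\|^2\le\ell^2\|u\|_{D-A}^2,$$
so $\sigma_2\ge\ell^{-2}$. ADMM-GT therefore has time constant $O(\ell\sqrt\kappa)$ for every $P$. For $\kappa\ge2$ this is optimal, by Theorem 1 applied to the outer halves of two groups of paths.

Now take any gossip matrix on this tree, that is, a symmetric positive semidefinite matrix supported on the graph with kernel spanned by $\mathbf 1$. Testing with edge cuts shows that it is a Laplacian with positive weights. Let $w$ be the least weight at the hub. The largest eigenvalue is at least $Pw$. The centered indicator of the path attached by $w$ shows that the second eigenvalue is at most $2w/\ell$. Hence $\chi\ge P\ell/2$ for all weights, and $\sqrt{\kappa\chi}$ exceeds $\ell\sqrt\kappa$ by a factor of at least $\sqrt{P/(2\ell)}$, which is unbounded.

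The second example shows that momentum can destroy convergence. Take two nodes with $f_i(x)=x^2$, $\delta=1$, $\rho=3/2$ and $\alpha=1/3$, so that $\Lambda=2I$. On the vector $(1,-1)$, the matrix $K$ has eigenvalue $(4-\gamma)/\gamma$, and this is its smallest eigenvalue for $\gamma\le2$. So ADMM-GT converges for every $\gamma<4/3$.

With $\lambda=5/3$, the right side of (17) has eigenvalue $1<2$ on the same vector, whatever the value of $\gamma$. The proof of Theorem 2(b) then gives a mode $\zeta<-1$. Thus A2DMM-GT diverges geometrically for every $\gamma>0$ and every $\mu\in(1,2)$. These parameters meet the hypotheses of [1, Proposition 1], which therefore needs a further restriction. For $\gamma<2$, condition (17) is instead relaxed by taking $\lambda<1$, which is consistent with the value $\lambda=0.2$ used in the experiments of [1].

## V. Conclusions

ADMM-GT needs neither time-scale separation nor added momentum. For $\alpha\le1/3$, its stability on all smooth strongly convex costs is decided by one matrix inequality, and this fails for every larger $\alpha$. With a slow tracker, it converges from any initial state in $O(\sqrt{\kappa k/\sigma_2}\log(1/\varepsilon))$ rounds, using one gradient per node and one vector per directed link in each round.

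The optimality concerns communication: methods in [10], [11] need only $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. Momentum may still improve constants, or the order on graphs where Theorem 1 is not tight. The exact stability region for $\alpha>1/3$ remains open.
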